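# An Explicit Rule of Quasi-Polynomial Size for Normal Probabilities of Polyhedra, with Applications to the Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit set of $\exp(\operatorname{polylog}(nm/\epsilon))$ points in $(0,1)^n$ which, after inversion, gives the probability of every polyhedron with $m$ facets to absolute error $\epsilon$. The same points work for all products of normal, truncated normal, exponential and uniform laws. For a $d$-dimensional normal vector with any covariance matrix, this gives deterministic algorithms for rectangle probabilities (absolute error $\epsilon$) and for the tail of the maximum (relative error $\epsilon$). They use a number of real operations that is quasi-polynomial in $d/\epsilon$. For a positive-definite covariance matrix, the joint tail is obtained to relative error $\epsilon$ at a cost quasi-polynomial in $d/(\alpha\epsilon)$. Here $\alpha$ is the acceptance rate of the Botev–L'Ecuyer tail sampler, whose set-up is taken as given.

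## 1 Introduction

We study how to compute $\mathbb P[X\in K]$ without random numbers, where $K\subset\mathbb R^n$ is defined by $m$ linear inequalities and $X$ has independent truncated normal components. The case of interest is that $n$ and $m$ are both large, the tolerance $\epsilon$ is small, and nothing is known about the angles between the facets.

Multivariate normal probabilities have this form, and in high dimension they are estimated by randomized methods [2, 4, 8]. In the tail, Botev and L'Ecuyer [3] treat two cases differently. In one dimension they give an inversion method, which can be driven by quasi-Monte Carlo points. In several dimensions they give a rejection method whose acceptance rate stays bounded below. We ask whether inversion from a fixed point set can do the work of such a multivariate sampler, with a guaranteed error and without a cost exponential in the dimension.

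We make three contributions.

1. *A derivative bound for arbitrary polyhedra.* We bound the derivatives of all orders of the normal measure of a polyhedron under translation, with no nondegeneracy assumption (Theorem 1).

2. *One point set for all polyhedra and all truncations.* We give $\exp(\operatorname{polylog}(nm/\epsilon))$ explicit points that achieve absolute error $\epsilon$. They depend neither on $K$ nor on the truncation intervals, which may lie arbitrarily far in the tail (Theorem 2).

3. *Deterministic normal probabilities.* Let $Y\sim\mathsf N(0,\Sigma)$ in $\mathbb R^d$. At a cost quasi-polynomial in $d/\epsilon$, we compute rectangle probabilities to absolute error $\epsilon$, and $\mathbb P[Y_j>a_j\text{ for some }j]$ to relative error $\epsilon$. For positive-definite $\Sigma$, given the set-up of the sampler in [3], we compute $\mathbb P[Y\ge a]$ to relative error $\epsilon$. The cost is quasi-polynomial in $d/(\alpha\epsilon)$, where $\alpha$ is the sampler's acceptance rate (Theorem 3).

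The closest earlier work concerns pseudorandom generators for polytopes. Gopalan et al. [9] treat general product laws, with a point set whose logarithmic size is at least linear in $m$. Harsha, Klivans and Meka [10] and Chattopadhyay, De and Servedio [6] treat the normal law, and O'Donnell, Servedio and Tan [15] treat the discrete cube. Their logarithmic sizes are polylogarithmic in $m$ but polynomial in $1/\epsilon$. For $m=n$ and $\epsilon=1/n$, all these bounds on the number of points are exponential in $n$, whereas ours is quasi-polynomial. To our knowledge, it is the first such bound even for the untruncated normal law. Barvinok [1] approximates other Gaussian and exponential integrals deterministically, by interpolation and under conditions on the integrand.

Several ingredients are borrowed. Geometrically weighted sums of normal vectors with limited independence, analyzed one summand at a time, come from Kane's work on polynomial threshold functions [12]. Lemma 2 is a relative form of Nazarov's bound on the Gaussian surface area of a polytope; see [13]. Integration by parts over faces is used for derivatives of low order in [7], and [14] gives recent results on normal approximation under general covariance.

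Our results have two limitations. The polylogarithms have large degree, so the rule is not a practical competitor to Monte Carlo. Also, $\alpha$ can be exponentially small in $d$, so we do not obtain quasi-polynomial relative approximation of every joint tail.

## 2 Derivatives of the Normal Measure of a Polyhedron

### 2.1 Preliminaries and Notation

We write $\phi$ and $\Phi=1-\overline\Phi$ for the standard normal density and cdf, and $\phi_n$ for the standard normal density on $\mathbb R^n$. The symbols $N,N',N''$ denote independent standard normal variables or vectors. The letters $C,c$ denote positive absolute constants that may change from line to line. The orthogonal projection onto a subspace $E$ is $\Pi_E$.

Let $K=\{x: v_j\cdot x\le b_j,\ j=1,\dots,m\}$. For a polyhedron $F$ in a given affine subspace $H$, put $A(F)=\int_F\phi_n$, where the integral is with respect to Lebesgue measure on $H$. Thus $A(K)=\mathbb P[N\in K]$, and $A(F)\le1$ always. Define the seminorm
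$$\|z\|_q=\max\{|\Pi_E z| : E\text{ is spanned by at most }q\text{ of the }v_j\}.$$
It does not depend on the $b_j$. For a random vector it is typically far smaller than the Euclidean norm $|z|$.

We use two standard facts. Marginals of log-concave functions are log-concave [16]. If $g$ has Lipschitz constant $\mathrm{Lip}(g)$, then for every real $\theta$ [5, Theorem 5.5],
$$\mathbb E\,e^{-\theta g(N)}\le\exp\big(-\theta\,\mathbb Eg(N)+\theta^2\,\mathrm{Lip}(g)^2/2\big).\tag{1}$$

### 2.2 Surface Area Relative to Volume

Suppose $p=A(K)>0$. Let $F_j$ be the distinct facets of $K$, with outer unit normals $\nu_j$, so that $K=\{x:\nu_j\cdot x\le h_j\ \forall j\}$. Put $w_j=A(F_j)/p$.

**Lemma 1.** *For all $t_j\ge0$,*
$$\mathbb P[\nu_j\cdot N\le h_j-t_j\ \forall j]\le p\exp\Big(-\sum_jw_jt_j\Big).$$

*Proof.* By [16], $\ln A(K)$ is a concave function of $(h_j)_j$, and it is finite near the given point. Delete the $j$th inequality and intersect the resulting polyhedron with $\{\nu_j\cdot x=s\}$. The measure $A$ of this section is log-concave in $s$ and positive near $h_j$, hence continuous there. So the $j$th partial derivative of $\ln A(K)$ is $w_j$. Thus $(w_j)_j$ is the supergradient, and the lemma is the tangent inequality. ∎

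The sum $\sum_jw_j$ can be huge, as it is for a thin slab. The next lemma shows that only a few directions can be responsible.

**Lemma 2.** *Let $\ell\ge\max(1,\ln m)$ and $p\ge e^{-\ell}$. There is a subspace $E$, spanned by at most $C_1\ell^3$ of the $\nu_j$, such that*
$$S(E):=\sum_jw_j|\Pi_{E^\perp}\nu_j|\le C_1\ell^{3/2}.$$
*Here $C_1$ is an absolute constant.*

*Proof.* Take any subspace $E$ with $S=S(E)>0$, and put $r_j=\Pi_{E^\perp}\nu_j$. For $r_j\neq0$ define $e_j=r_j/|r_j|$ and $\pi_j=w_j|r_j|/S$, and let $M=\sum_j\pi_je_je_j^\top$. With $\rho=(8\ell)^{-1/2}$, set
$$\widetilde N=\Pi_EN+\sqrt{1-\rho^2}\,\Pi_{E^\perp}N+\rho\,\Pi_{E^\perp}N'.$$
The pair $(N,\widetilde N)$ can be realized as conditionally i.i.d. given a common normal component. Hence $\mathbb P[N,\widetilde N\in K]\ge p^2$.

The event $\{r_j\cdot N\le|r_j|/\rho\ \forall j\}$ fails with probability at most $me^{-4\ell}\le p^2/2$. Since $0\le1-\sqrt{1-\rho^2}\le\rho^2$, on this event $N,\widetilde N\in K$ implies
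$$\nu_j\cdot N\le h_j-\rho\,(r_j\cdot N'-|r_j|)_+\quad\text{for all }j.$$
Apply Lemma 1 conditionally on $N'$. This gives
$$p/2\le\mathbb E\,e^{-\rho g(N')},\qquad g(x)=\sum_jw_j(r_j\cdot x-|r_j|)_+ .$$
We have $\mathbb Eg(N')=c_0S$, where $c_0=\mathbb E(N_1-1)_+$. By Cauchy–Schwarz, $\mathrm{Lip}(g)^2\le S^2\|M\|$, where $\|M\|$ is the operator norm.

Suppose $S\ge4\ell/(c_0\rho)$, and take $\theta=4\ell/(c_0S)\le\rho$. As $g\ge0$, (1) yields
$$e^{-2\ell}\le p/2\le\mathbb E\,e^{-\theta g(N')}\le\exp\big(-4\ell+8\ell^2\|M\|/c_0^2\big).$$
Thus $\|M\|\ge c_0^2/(4\ell)$. Because $\sum_i\pi_ie_i^\top Me_i=\operatorname{tr}M^2\ge\|M\|^2$, some $i$ has $e_i^\top Me_i\ge c/\ell^2$. For this $i$,
$$S(E+\mathbb R\nu_i)=S\sum_j\pi_j\sqrt{1-(e_i\cdot e_j)^2}\le S\Big(1-\frac{c}{2\ell^2}\Big).$$
Start from $S(\{0\})\le m/p\le e^{2\ell}$. After $O(\ell^3)$ such steps, $S<4\ell/(c_0\rho)=O(\ell^{3/2})$. ∎

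### 2.3 Derivatives of All Orders

Derivatives in directions of small Euclidean norm can be bounded directly.

**Lemma 3.** *Let $\ell\ge\max(1,s)$ and $\Lambda=6\sqrt\ell$. For a polyhedron $F$ in any affine subspace $H$,*
$$\Big|\int_F\partial_{u_1}\cdots\partial_{u_s}\phi_n\Big|\le\Lambda^s\big(A(F)+2e^{-\ell}\big)\prod_{j=1}^s|u_j|.$$

*Proof.* We may assume $s\ge1$ and $|u_j|=1$. The integrand equals $(-1)^s\phi_n(x)\,\mathbb E\prod_ju_j\cdot(x+\mathrm iN)$. The modulus of the product is at most $s^{-1}\sum_jy_j^s$, where $y_j=|u_j\cdot x|+|u_j\cdot N|$.

For $y\ge\Lambda$ we have $(y/\Lambda)^s\le e^{y^2/36}$ and $1\le e^{-\ell}e^{y^2/36}$. Hence $y^s\le\Lambda^s(1+e^{-\ell}e^{y^2/16})$ for all $y\ge0$. Write $x=x_H+x'$, where $x_H$ is the point of $H$ nearest the origin. Then
$$y_j^2/16\le|x_H|^2/4+(u_j\cdot x')^2/4+(u_j\cdot N)^2/8.$$
It follows that $\int_H\phi_n\,\mathbb E\,e^{y_j^2/16}\le\sqrt2\,\sqrt{4/3}<2$. ∎

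**Theorem 1 (Derivative Bound).** *Let $k\ge1$, $\ell\ge\max(k,\ln m)$ and $q=k+\lceil C_1\ell^3\rceil$. Put $B=6\sqrt\ell+C_1\ell^{3/2}$ and $B'=6\sqrt\ell+m$. For every polyhedron $K$ with $m$ inequalities and every $z\in\mathbb R^n$,*
$$\Big|\int_K\partial_z^k\phi_n\Big|\le\big(B\|z\|_q\big)^kA(K)+3e^{-\ell}\big(B'|z|\big)^k.$$

*Proof.* Put $\eta=\|z\|_q\le|z|$. Let $H$ be an intersection of $t$ of the defining hyperplanes, with linearly independent normals, and let $F=K\cap H$. We prove by induction on $r$ that, if $t+r+s\le k$ and all $|u_j|\le\eta$, then
$$\Big|\int_F\partial_z^r\partial_{u_1}\cdots\partial_{u_s}\phi_n\Big|\le(\Lambda\eta)^s\Big[(B\eta)^rA(F)+3e^{-\ell}(B'|z|)^r\Big].\tag{2}$$
The theorem is the case $t=s=0$. If $r=0$ or $A(F)<e^{-\ell}$, then (2) follows from Lemma 3.

Otherwise, note that $\phi_n$ restricted to $H$ is the standard normal density of $H$, centered at $x_H$, times a constant at most one. So Lemma 2 applies to $F$ within $H$. Let $F_j$ be the facets of $F$, with outer unit normals $\nu_j$ parallel to $H$. We obtain a subspace $E$ such that $r_j=\nu_j-\Pi_E\nu_j$ satisfies
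$$\sum_j|r_j|A(F_j)\le C_1\ell^{3/2}A(F).\tag{3}$$

Let $W$ be the sum of $E$ and the normal space of $H$. Each $\nu_j$ is a normalized projection of one of the original normals, so $W$ is spanned by at most $q-1$ original normals. Split $z=u+z'$ with $u=\Pi_Wz$. Then $|u|\le\eta$, and $z'$ is parallel to $H$. Moreover, $r_j$ lies in the span of $W$ and one more original normal, so
$$|\nu_j\cdot z'|=|r_j\cdot z|\le\eta|r_j|.$$

Let $\chi=\partial_z^{r-1}\partial_{u_1}\cdots\partial_{u_s}\phi_n$. The divergence theorem gives
$$\int_F\partial_z\chi=\int_F\partial_u\chi+\sum_j(\nu_j\cdot z')\int_{F_j}\chi .$$
(If $H$ is a point, then $z'=0$ and the sum is empty.) Apply the induction hypothesis to every term, and use (3) and $\sum_j|r_j|\le m$. The resulting bound is
$$(\Lambda\eta)^s\Big[(\Lambda+C_1\ell^{3/2})\,\eta\,(B\eta)^{r-1}A(F)+3e^{-\ell}(\Lambda+m)\,\eta\,(B'|z|)^{r-1}\Big],$$
which implies (2). ∎

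From now on, $L\ge L_0$ is an integer, where $L_0$ is a sufficiently large absolute constant. We assume $n,m\le e^L$ and put $\kappa=2L^8$. A random vector is *$\kappa$-wise independent* if every set of at most $\kappa$ of its components is independent.

**Corollary 1 (Small Perturbations).** *Let $\zeta,\zeta'$ be $\kappa$-wise independent vectors in $[-L^{-10},L^{-10}]^n$, independent of $N$, with the same univariate marginals. Then*
$$\big|\mathbb P[N+\zeta\in K]-\mathbb P[N+\zeta'\in K]\big|\le e^{-2L}.$$

*Proof.* Subtract the common mean and translate $K$ accordingly. Let $z$ be either centered vector, so that $|z_i|\le2L^{-10}$. Take $k=3L$ and $\ell=7L^2$. Then $q=O(L^6)$, $B=O(L^3)$ and $B'|z|\le e^{2L}$.

The Taylor polynomial of degree $k-1$ of $x\mapsto\mathbb P[N+x\in K]$ at $0$ has the same expectation for both vectors. Theorem 1 applies to every translate $K-tz$ with the same seminorm. The remainder at $z$ is therefore at most
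$$(B\|z\|_q)^k/k!+3e^{-L^2}.$$

Choose an orthonormal basis in each of the at most $m^q$ subspaces defining $\|z\|_q$. Then $\|z\|_q\le\sqrt q\max_e|e\cdot z|$, where $e$ ranges over at most $qm^q\le\exp(\kappa)$ unit vectors. The $\kappa$th moment of $e\cdot z$ is the same as under full independence. By Hoeffding's inequality it is at most $(CL^{-10}\sqrt\kappa)^\kappa$. Consequently,
$$\big(\mathbb E(B\|z\|_q)^\kappa\big)^{1/\kappa}\le CBL^{-10}\sqrt{q\kappa}\le C.$$
Each expected remainder is thus at most $C^k/k!+3e^{-L^2}\le e^{-2L}/2$. ∎

## 3 Inversion from an Explicit Point Set

Let $\mathcal T$ be the class of laws with density proportional to $e^{-V(x)}$ on an interval, where $V(x)=c_2x^2/2+c_1x$ and $c_2\ge0$. It contains all normal, truncated normal, exponential and uniform laws. For a cdf $F$ in $\mathcal T$, put $G=F^{-1}\circ\Phi$.

### 3.1 Inversion Uniformly in the Truncation

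**Lemma 4.** *For every law in $\mathcal T$ and every real $u$, put $r=1+|u|$. Then $G$ extends holomorphically to the disc $|w-u|<c/r$, and on this disc*
$$|G'(w)/G'(u)-1|\le Cr|w-u|.$$

*Proof.* Let $f$ be the density. The map $G$ is real analytic, and $G'=\phi/f(G)$. As functions of $w$, the quantities $g_1=V'(G)G'$ and $g_2=c_2(G')^2$ satisfy
$$(\ln G')'=g_1-w,\qquad g_1'=g_2+g_1(g_1-w),\qquad g_2'=2g_2(g_1-w).$$
Suppose $V'(x)\ge0$ at $x=G(u)$; the other case is symmetric. Then
$$\overline\Phi(u)\le f(x)\int_0^\infty e^{-V'(x)t-c_2t^2/2}\,dt\le f(x)\min\Big\{\frac1{V'(x)},\sqrt{\frac{\pi}{2c_2}}\Big\}.$$
Mills' ratio satisfies $\overline\Phi(u)/\phi(u)\ge1/r$. Hence $|g_1(u)|\le r$ and $0\le g_2(u)\le2r^2$.

In the variable $t=r(w-u)$, the pair $(g_1/r,g_2/r^2)$ solves a polynomial system whose coefficients and initial values are bounded by absolute constants. By Cauchy's existence theorem, the solution is holomorphic and bounded by $C$ for $|t|<c$. Integrating the equation for $\ln G'$ finishes the proof. ∎

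Increasing affine changes of the coordinates preserve both $\mathcal T$ and the class of polyhedra. We may therefore assume $G(0)=0$ and $G'(0)=1$. Since $|(\ln G')'(u)|\le2(1+|u|)$, we then have
$$e^{-CL}\le G'(u)\le e^{CL},\qquad|G(u)|\le e^{CL}\qquad\text{for }|u|\le5\sqrt L.\tag{4}$$

By Lemma 4, $G$ is nearly affine on small discs. We next show that a nearly affine function of a normal variable has an independent normal summand, up to a very small error.

**Lemma 5.** *Let $R\ge R_0$, an absolute constant, and $0<\beta\le1/100$. Suppose $h:\mathbb R\to\mathbb R$ is increasing and extends holomorphically to $|x|<2R$, with $|h(x)-x|\le\beta/R$ there. Then there is a function $W$, with $|W(v)-v|\le C\beta$ for all real $v$, such that $h(N)$ and $(W(N)+N')/\sqrt2$ are within total variation distance $Ce^{-cR^2}$.*

*Proof.* By Rouché's theorem, $g=h^{-1}$ is holomorphic on $|x|<3R/2$, with $|g(x)-x|\le\beta/R$. Cauchy's estimate gives $|g'-1|\le2\beta/R^2$ on $|x|\le R$. On $[-R,R]$ the density of $h(N)$ is $(1+\omega)\phi$, where $1+\omega=\phi(g)g'/\phi$. These estimates show that $|\omega|\le2\beta$ on the disc $|x|\le R$. Its Taylor coefficients thus satisfy $|\omega_j|\le2\beta R^{-j}$. Define
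$$P(x)=\sum_{j\le R^2/16}\omega_jx^j,\qquad Q(v)=\mathbb E\,P(\sqrt2\,v+\mathrm iN'').$$

Given $X=(N+N')/\sqrt2$, the variable $\sqrt2N$ is $\mathsf N(X,1)$. By the mean value property, $\mathbb E[Q(N)\mid X]=P(X)$. So the map $(v,v')\mapsto(v+v')/\sqrt2$ sends the signed density $(1+Q(v))\phi(v)\phi(v')$ to $(1+P)\phi$.

Using $(\mathbb E|N|^j)^{1/j}\le\sqrt j$, we find $|Q|\le4\beta$ on $I=[-R/8,R/8]$, and
$$\|P\|_{L^2(\phi)}\le\|Q\|_{L^2(\phi)}\le2\beta\sum_{j\le R^2/16}\Big(\frac{(1+\sqrt2)\sqrt{2j}}R\Big)^j\le C\beta .$$
Also, $|P-\omega|\le Ce^{-cR^2}$ on $[-R/2,R/2]$. Applying Cauchy–Schwarz to the tails, we see that $(1+P)\phi$ is within $Ce^{-cR^2}$ of the law of $h(N)$ in total variation. In particular, $|\int Q\phi|=|\int P\phi|\le Ce^{-cR^2}$. Similarly, $\int_{I^c}|Q|\phi\le Ce^{-cR^2}$.

Let $\widetilde Q=(Q-\mathbb E[Q(N)\mid N\in I])\,\mathbb I_I$. Then $|\widetilde Q|\le8\beta$, and $(1+\widetilde Q)\phi$ is a probability density within $Ce^{-cR^2}$ of $(1+Q)\phi$ in $L^1$. Let $W$ be the increasing map that sends $\phi$ to this density. The total variation bound follows.

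For $v\ge0$ we have $|\overline\Phi(v)/\overline\Phi(W(v))-1|\le8\beta$. So $W(v)\ge-1$, and the lower bound on the normal hazard rate on $[-1,\infty)$ gives $|W(v)-v|\le C\beta$. The case $v\le0$ is symmetric. ∎

The construction of $W$ is measurable in any parameters on which $h$ depends continuously.

### 3.2 The Point Set

---

**Algorithm 1:** The multiset $\mathcal P(n,L)\subset(0,1)^n$

1. Set $\lambda\leftarrow L^{-30}$, $T\leftarrow2L^{62}$, $\kappa\leftarrow2L^8$, and $\sigma_t\leftarrow(1-\lambda^2)^{t/2}$ for $0\le t\le T$.
2. Let $M$ be the smallest prime greater than $e^{L^2}$.
3. For each $T$-tuple $(P_1,\dots,P_T)$ of polynomials of degree less than $\kappa$ modulo $M$:
   - set $Z_{t,i}\leftarrow\Phi^{-1}\big((P_t(i)+\tfrac12)/M\big)$, with $P_t(i)\in\{0,\dots,M-1\}$;
   - output the point with components $u_i=\Phi\big(\sum_{t=1}^T\lambda\sigma_{t-1}Z_{t,i}\big)$, $i=1,\dots,n$.

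---

There are $M^{\kappa T}\le\exp(L^{73})$ points, and each costs $\operatorname{poly}(n,L)$ operations. We have not optimized the exponents.

### 3.3 The Error Bound

Let $X$ have independent components with cdfs $F_1,\dots,F_n$ in $\mathcal T$. Write $\widehat{\mathbb P}_L$ and $\widehat{\mathbb E}_L$ for averages over the points $(F_1^{-1}(u_1),\dots,F_n^{-1}(u_n))$, where $u\in\mathcal P(n,L)$.

**Theorem 2 (Uniform Error over Polyhedra).** *Let $L\ge L_0$ and $n,m\le e^L$. For all $F_1,\dots,F_n$ in $\mathcal T$ and every polyhedron $K$ with $m$ inequalities,*
$$\big|\widehat{\mathbb P}_L[K]-\mathbb P[X\in K]\big|\le e^{-L}.$$

*Proof.* Choose the polynomials independently and uniformly. Put $U=\sum_t\lambda\sigma_{t-1}Z_t$, and let $G$ apply $G_i=F_i^{-1}\circ\Phi$ to the $i$th component. Then $\widehat{\mathbb P}_L[K]=\mathbb P[G(U)\in K]$.

Define $\widetilde Z_{t,i}$ like $Z_{t,i}$, but with each $\frac12$ replaced by an independent uniform variable on $(0,1)$. The values of a random polynomial of degree less than $\kappa$ are $\kappa$-wise independent [11]. So the $\widetilde Z_t$ are independent vectors, each $\kappa$-wise independent with standard normal components. Put
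$$U_t=\sum_{j\le t}\lambda\sigma_{j-1}\widetilde Z_j+\sigma_tN.$$
Then $G(U_0)$ has the law of $X$.

*Step 1: comparison of $U_{t-1}$ and $U_t$.* Let $s=\sqrt\lambda\,\sigma_{t-1}\le L^{-15}$ and
$$y=\sum_{j<t}\lambda\sigma_{j-1}\widetilde Z_j+\sqrt{\sigma_t^2-s^2}\,N''.$$
Both $U_{t-1}$ and $U_t$ have the law of $y+s(\sqrt\lambda\,\xi+N)$, with $y,\xi,N$ independent. The vector $\xi$ is standard normal for $U_{t-1}$ and equals $\widetilde Z_t$ for $U_t$.

Each $y_i$ and $\xi_i$ is centered normal with variance at most one. They all lie in $[-L,L]$, except with probability at most $4ne^{-L^2/2}$. Fix $y\in[-L,L]^n$ and define
$$h_i(x)=\frac{G_i\big(y_i+s(\sqrt\lambda\,\xi_i+x)\big)-G_i(y_i)}{s\,G_i'(y_i)}.$$
The event of interest is $(h_i(N_i))_i\in K_y$, where $K_y$ is a polyhedron with $m$ inequalities that does not depend on $\xi$.

For $|\xi_i|\le L$ and complex $|x|<2L$, Lemma 4 gives
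$$|h_i(x)-x|\le\sqrt\lambda\,L+CsL^3\le CL^{-12}.$$
Apply Lemma 5 with $R=L$ and $\beta=CL^{-11}$ to obtain a function $W_i$, depending on $(y_i,\xi_i)$. If $|\xi_i|>L$, let $W_i$ be the identity. Given $y$ and $\xi$, the variables $h_i(N_i)$ are independent. At a total variation cost of $Cne^{-cL^2}$, we may therefore replace $(h_i(N_i))_i$ by
$$(N+\zeta+N')/\sqrt2,\qquad\zeta_i=W_i(N_i)-N_i,\qquad|\zeta_i|\le L^{-10}.$$

Now condition also on $N$. Each $\zeta_i$ is then a function of $\xi_i$ alone, and the event becomes $N'+\zeta\in\sqrt2K_y-N$. Corollary 1 applies to the two choices of $\xi$. Summing over $t$, we obtain, for every $K$ with $m$ inequalities,
$$\big|\mathbb P[G(U_T)\in K]-\mathbb P[X\in K]\big|\le T\big(e^{-2L}+Cne^{-cL^2}\big)\le e^{-L}/2.\tag{5}$$

*Step 2: comparison of $U_T$ and $U$.* All components of $N$, $U_T$ and the $\widetilde Z_t$ are standard normal. Except with probability at most $e^{-6L}$, they are all bounded by $4\sqrt L$. In that case $|Z_{t,i}-\widetilde Z_{t,i}|\le e^{13L-L^2}$. Since $\sigma_T\le e^{-L^2}$, we also get $\|U-U_T\|_\infty\le e^{-L^2/2}$.

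We may assume all $v_j\neq0$ and normalize so that $\|v_j\|_\infty=1$. By (4), on the same event,
$$|v_j\cdot(G(U)-G(U_T))|\le\delta:=e^{-L^2/3}\quad\text{for all }j.$$
Let $K^\pm$ be $K$ with each $b_j$ replaced by $b_j\pm\delta$. Then
$$\mathbb P[G(U_T)\in K^-]-e^{-6L}\le\widehat{\mathbb P}_L[K]\le\mathbb P[G(U_T)\in K^+]+e^{-6L}.$$
For each $j$, condition on all components of $X$ except one whose coefficient in $v_j$ is $\pm1$. The density bound implied by (4) then gives $\mathbb P[X\in K^+\setminus K^-]\le2m\delta e^{CL}+e^{-6L}$. Applying (5) to $K^\pm$ completes the proof. ∎

## 4 The Tail of the Multivariate Normal

### 4.1 Acceptance Probabilities

The rule also integrates the acceptance function of a rejection method whose log-likelihood ratio is a concave quadratic with a finite maximum.

**Corollary 2 (Gaussian Weights).** *There is an absolute integer $C_2$ with the following property. Under the assumptions of Theorem 2, for every matrix $D$ and vector $\mu$, the function $g(x)=e^{-|Dx-\mu|^2/2}\,\mathbb I\{x\in K\}$ satisfies*
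$$\big|\widehat{\mathbb E}_{C_2L}\,g-\mathbb Eg(X)\big|\le e^{-L}.$$

*Proof.* Normalize the coordinates as in (4). After an orthogonal transformation of the rows, and removal of a constant factor at most one, we may assume that $D$ has at most $n$ rows. Put $\delta=e^{-C_2L}$. Every polyhedron below has at most $m+2n+2$ inequalities, so the rule gives its probability within $\delta$.

Let $J=\prod_iG_i([-4\sqrt L,4\sqrt L])$. Its complement has probability at most $e^{-6L}+\delta$ under both measures. It therefore suffices to treat $g\,\mathbb I_J$. Let $C_3$ be a large constant.

Suppose first that some $|D_{ij}|\ge e^{C_3L}$. By (4), the set $J\cap\{|(Dx-\mu)_i|\le4\sqrt L\}$ has probability at most $e^{-3L}+\delta$ under both measures. On the rest of $J$ we have $g\le e^{-8L}$. So both expectations lie in $[0,e^{-L}]$.

Otherwise, use the identity $e^{-|Dx-\mu|^2/2}=\mathbb E\cos(N\cdot(Dx-\mu))$. For fixed $N$, the affine function $y(x)=N\cdot(Dx-\mu)$ maps $J$ onto an interval $[y_0,y_0+\Delta]$. By (4), $\mathbb E\Delta\le2n^2e^{(C+C_3)L}$. On $J$,
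$$\cos y(x)=\cos y_0-\int_{y_0}^{y_0+\Delta}\mathbb I\{y(x)\ge t\}\sin t\,dt .$$
Multiply by $\mathbb I_{K\cap J}$ and apply Theorem 2 to each indicator. The error for $g\,\mathbb I_J$ is at most $(1+\mathbb E\Delta)\delta$, which is at most $e^{-2L}$ if $C_2$ is large enough. ∎

### 4.2 The Deterministic Algorithm

We recall the sampler of [3, Algorithm 8.7] for $Y\sim\mathsf N(0,\Sigma)$ given $Y\ge a$, where $\Sigma$ is positive definite. Its set-up splits the coordinates into an active block and an inactive block, labeled 1 and 2. It then computes vectors $x^*,\eta>0$ such that
$$\eta=\Sigma_{11}^{-1}(x^*+a_1),\qquad\eta_kx_k^*=1\ \text{ for all }k.$$
The proposal for $Y-a$ is $(X_1,X_2)$. Here $X_1$ has independent exponential components with rates $\eta_k$, and $X_2+a_2$ has the law of $Y_2$ given $Y_1=X_1+a_1$. Thus $X_2$ is an affine function of $X_1$ and of independent standard normal variables.

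Let $\psi$ be the logarithm of the ratio of the densities of $Y_1-a_1$ and $X_1$. It is quadratic, with Hessian $-\Sigma_{11}^{-1}$, and its gradient vanishes at $x^*$. With $\psi^*=\psi(x^*)$, the acceptance rate is therefore
$$\alpha=e^{-\psi^*}\,\mathbb P[Y\ge a]=\mathbb E\Big[e^{-(X_1-x^*)^\top\Sigma_{11}^{-1}(X_1-x^*)/2}\;\mathbb I\{X_2\ge0\}\Big].\tag{6}$$
This expectation has the form treated in Corollary 2.

---

**Algorithm 2:** $\mathbb P[Y\ge a]$ to relative error $\epsilon$

1. Perform the set-up of [3, Algorithm 8.7], and set $L\leftarrow\max(L_0,\lceil\ln d\rceil)$.
2. Compute the estimate $\widehat\alpha$ of (6) by inversion from $\mathcal P(d,C_2L)$.
3. If $\epsilon\widehat\alpha<2e^{-L}$, set $L\leftarrow L+1$ and return to step 2.
4. Return $e^{\psi^*}\widehat\alpha$.

---

We count real arithmetic operations, comparisons, and evaluations of $\sqrt{\cdot}$, $\exp$, $\ln$, $\Phi$ and $\Phi^{-1}$. Put $\mathcal Q(x)=\exp(C\ln^{73}(2x))$, with $C$ a sufficiently large absolute constant.

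**Theorem 3 (Deterministic Normal Probabilities).** *Let $Y\sim\mathsf N(0,\Sigma)$ in $\mathbb R^d$, with all $\Sigma_{jj}>0$, and let $0<\epsilon<1$. There are deterministic algorithms that compute, for all thresholds $a$ and $b$:*

*(i) $\mathbb P[a\le Y\le b]$ to absolute error $\epsilon$, in $\mathcal Q(d/\epsilon)$ operations;*

*(ii) $\mathbb P[Y_j>a_j\text{ for some }j]$ to relative error $\epsilon$, in $\mathcal Q(d/\epsilon)$ operations;*

*(iii) for positive-definite $\Sigma$, $\mathbb P[Y\ge a]$ to relative error $\epsilon$, in $\mathcal Q(d/(\alpha\epsilon))$ operations after the set-up, where $\alpha$ is given by (6).*

*Proof.* (i) Write $Y$ as a linear image of a standard normal vector. The event is a polyhedron with at most $2d$ inequalities. Apply Theorem 2 with $e^L\ge2d/\epsilon$.

(ii) The required probability is
$$p=\sum_{j=1}^d\mathbb P[Y_j>a_j]\;\mathbb P[Y_i\le a_i\ \forall i<j\mid Y_j>a_j].$$
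Given $Y_j>a_j$, the vector $Y$ is a linear image of one truncated normal variable and $d-1$ independent standard normal variables. Theorem 2 gives each conditional probability within $\epsilon/d$. Since each $\mathbb P[Y_j>a_j]\le p$, the total error is at most $\epsilon p$.

(iii) In Algorithm 2 we always have $|\widehat\alpha-\alpha|\le e^{-L}$, by Corollary 2. At termination, $\alpha\ge(2/\epsilon-1)e^{-L}\ge e^{-L}/\epsilon$, so the relative error is at most $\epsilon$. The algorithm stops at the latest when $e^{-L}\le\alpha\epsilon/3$. Summing the costs of the iterations gives the bound. ∎

Suppose now that $a=a(\gamma)$ moves into the tail as in [3, Theorem 8.1]. That is, the active set is eventually constant, and $a_\infty=\lim_{\gamma\to\infty}(a_2-\Sigma_{21}\Sigma_{11}^{-1}a_1)\le0$ exists, with infinite components allowed. That theorem gives
$$\liminf_{\gamma\to\infty}\alpha\ge\mathbb P[Y_2\ge a_\infty\mid Y_1=0]>0.$$
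Hence the cost in (iii) stays bounded as $\gamma\to\infty$.

## 5 Conclusion

A single explicit point set of quasi-polynomial size, combined with univariate inversion, gives the probability of every polyhedron under every product of truncated normal laws to a prescribed absolute error. No condition on the angles between facets or on the depth of the truncation is needed. The main reason is Lemma 2: apart from a few directions, a polyhedron of non-negligible measure has small surface area relative to that measure.

For the tail of the maximum, this yields relative accuracy for every covariance matrix. For the joint tail, it yields relative accuracy at a cost quasi-polynomial in the dimension, the inverse tolerance, and the expected number of trials of the sampler in [3]. We leave open whether the dependence on the acceptance rate can be removed, and whether explicit rules of polynomial size exist.

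## References

1. A. Barvinok, Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556 (2026)
2. Z.I. Botev, The normal law under linear restrictions: simulation and estimation via minimax tilting. J. R. Stat. Soc. Ser. B **79**(1), 125–148 (2017)
3. Z. Botev, P. L'Ecuyer, Simulation from the tail of the univariate and multivariate normal distribution, in *Systems Modeling: Methodologies and Tools*, ed. by A. Puliafito, K.S. Trivedi (Springer, 2019), Chap. 8
4. Z.I. Botev, M. Mandjes, A. Ridder, Tail distribution of the maximum of correlated Gaussian random variables, in *Proceedings of the 2015 Winter Simulation Conference* (IEEE Press, 2015), pp. 633–642
5. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities* (Oxford University Press, 2013)
6. E. Chattopadhyay, A. De, R.A. Servedio, Simple and efficient pseudorandom generators from Gaussian processes, in *34th Computational Complexity Conference* (2019)
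7. X. Fang, Y. Koike, S.-H. Liu, Y.-K. Zhao, High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365 (2023)
8. A. Genz, Numerical computation of multivariate normal probabilities. J. Comput. Graph. Stat. **1**, 141–149 (1992)
9. P. Gopalan, R. O'Donnell, Y. Wu, D. Zuckerman, Fooling functions of halfspaces under product distributions, in *25th IEEE Conference on Computational Complexity* (2010)
10. P. Harsha, A. Klivans, R. Meka, An invariance principle for polytopes. J. ACM **59**(6) (2012)
11. A. Joffe, On a set of almost deterministic $k$-independent random variables. Ann. Probab. **2**, 161–162 (1974)
12. D.M. Kane, A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length, in *29th IEEE Conference on Computational Complexity* (2014)
13. A. Klivans, R. O'Donnell, R.A. Servedio, Learning geometric concepts via Gaussian surface area, in *49th IEEE Symposium on Foundations of Computer Science* (2008)
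14. M.E. Lopes, R. Masini, High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923 (2026)
15. R. O'Donnell, R.A. Servedio, L.-Y. Tan, Fooling polytopes. J. ACM **69**(2) (2022)
16. A. Prékopa, On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
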